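\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}

\title{A Direct Proof of Continuity of the Value Function in Optimal Execution with Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kato's continuity theorem for optimal execution with permanent market impact. In this model the log-price has bounded Lipschitz coefficients, and the utility is continuous, non-decreasing and of polynomial growth. The theorem says that the value function is continuous at positive horizons, and identifies its limit at horizon zero. Our proof compares two nearby horizons with one earlier horizon. It uses neither the Bellman principle nor a discrete-time model. The impact function $g$ need not be convex: it suffices that $g$ is continuous and non-decreasing, that $g(0)=0$, and that $g(\zeta)/\zeta$ has a limit in $[0,\infty]$ as $\zeta\to\infty$. We also derive the semi-group property and, under Kato's additional hypotheses, the characterisation of the value function as the unique continuous viscosity solution with polynomial growth and the given boundary values.
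\end{abstract}

\section{Introduction}

The problem of selling a large position when sales depress the price goes back to Bertsimas and Lo \cite{BL} and Almgren and Chriss \cite{AC}. Kato \cite{Kato} introduced a continuous-time model in which selling at speed $\zeta$ lowers the drift of the log-price by $g(\zeta)$, where $g$ is a convex market impact (MI) function. His first main theorem states that the value function $V_t$ is continuous, except possibly at the horizon $t=0$. Its right limit there is the utility function $u$ if $g'(\infty)=\infty$, and otherwise the utility $Ju$ of the best instantaneous sale. Such sales appear for linear MI in Lions and Lasry \cite{LL}. The theorem was extended to random MI in \cite{IK}, and S-shaped MI is treated in \cite{KatoS}.

The difficulty is that the admissible speeds have no common bound, so the state can move far in a short time. In \cite{Kato}, left-continuity in $t$ is obtained by imposing a speed limit and then removing it. Right-continuity combines the limit at $t=0$, the inequality $JV_t\le V_t$ and the Bellman principle. The Bellman principle is in turn deduced from the convergence of a family of discrete-time models.

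In this paper we replace that chain of arguments by one estimate:
\begin{equation}\label{idea}
V_t(\,\cdot\,;u)-V_r(\,\cdot\,;Ju)\longrightarrow0\qquad\text{as }t-r\downarrow0,
\end{equation}
uniformly in $r$ and locally uniformly in the state. It holds because trading during a short final interval can achieve almost the best instantaneous sale, and hardly more. The case $r=0$ gives the limit at the origin. Continuity at positive horizons follows because two nearby horizons can be compared with \emph{the same} $r$. Thus we never have to analyse the function $V_r(\,\cdot\,;Ju)$. The argument does not need convexity, and it gives a modulus of continuity.

Several ingredients come from earlier work. Freezing the noise over a short interval, and imitating a block sale by a constant speed, are used at the time origin in \cite{Kato}. The operator $J$ is a face-lift in the sense of Broadie, Cvitani\'c and Soner \cite{BCS}. The work closest in method is that of Bouchard, Elie and Moreau \cite{BEM} on constrained backward equations. They realise the face-lift by a short final burst of control, as we do. Their time regularity, however, rests on dynamic programming and on a face-lift identity at interior times, and \eqref{idea} makes both unnecessary here.

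For completeness we also prove the other three theorems of \cite[Section 3]{Kato}. For the semi-group property we apply Nisio's method \cite{Nisio} (see also \cite{NR}) to step strategies of the continuous-time model itself. The viscosity property then follows by the usual It\^o argument. The uniqueness proof is a condensed version of Kato's, and we claim no new idea in it.

Section \ref{model} describes the model and Section \ref{results} states the results. Section \ref{examples} gives examples and Section \ref{concl} concludes. The proofs are in Section \ref{proofs}. The proof of the continuity theorem is contained in Sections \ref{pre} and \ref{pf1}.

\section{The Model}\label{model}

Let $B$ be a one-dimensional Brownian motion with respect to a filtration $(\cF_r)_{0\le r\le1}$ satisfying the usual conditions. Let $b,\sigma:\R\to\R$ be bounded and Lipschitz. Fix $\Phi_0>0$ and put $D=\R\times[0,\Phi_0]\times[0,\infty)$. A state $z=(w,\varphi,s)\in D$ records the cash, the shares held and the price.

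The set $\cA_t(\varphi)$ of admissible strategies consists of the non-negative progressively measurable processes $(\zeta_r)_{r\le t}$ with $\sup_{r,\omega}\zeta_r(\omega)<\infty$ and $\int_0^t\zeta_r\,dr\le\varphi$ a.s. Such a strategy drives the state $Z_r=(W_r,\varphi_r,S_r)$ from $Z_0=z$ by
\begin{gather*}
dW_r=\zeta_rS_r\,dr,\qquad d\varphi_r=-\zeta_r\,dr,\qquad S_r=e^{X_r},\\
dX_r=\sigma(X_r)\,dB_r+b(X_r)\,dr-g(\zeta_r)\,dr .
\end{gather*}
If $s=0$ we set $S\equiv0$. Throughout the paper we assume the following.
\begin{itemize}
\item[{[G]}] The function $g:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, $g(0)=0$, and $a=\lim_{\zeta\to\infty}g(\zeta)/\zeta$ exists in $[0,\infty]$.
\end{itemize}
The condition $g(0)=0$ is a normalisation, since a constant can be moved from $g$ to $b$. In \cite{Kato}, $g$ is non-decreasing, convex and $C^1$, with derivative $h$. In that case [G] holds with $a=h(\infty)$.

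Let $\cC$ be the set of continuous functions $u$ on $D$ that are non-decreasing in each variable and satisfy $u(w,\varphi,s)\le C_u(1+w^2+s^2)^{m_u}$ for some $C_u>0$ and $m_u\in\mathbb N$. The value function is
\begin{equation}\label{V}
V_t(z;u)=\sup_{\zeta\in\cA_t(\varphi)}\E[u(Z_t)] .
\end{equation}
For $0\le\psi\le\varphi$ we describe an instantaneous sale of $\psi$ shares by
\[
T_\psi z=\begin{cases}
\displaystyle\Big(w+s\int_0^\psi e^{-ax}dx,\ \varphi-\psi,\ se^{-a\psi}\Big)&(a<\infty),\\[2mm]
z&(a=\infty),
\end{cases}
\]
and we put $Ju(z)=\max_{0\le\psi\le\varphi}u(T_\psi z)$. For $a<\infty$ this is the function $Ju$ of \cite{Kato}. For $a=\infty$ we have $Ju=u$.

\section{Main Results}\label{results}

We begin with the continuity theorem.

\begin{thm}\label{conti}
Assume {\rm[G]} and let $u\in\cC$.
\begin{itemize}
\item[\rm(i)] If $a=\infty$, then $(t,z)\mapsto V_t(z;u)$ is continuous on $[0,1]\times D$.
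\item[\rm(ii)] If $a<\infty$, then it is continuous on $(0,1]\times D$, and $V_t(\,\cdot\,;u)\to Ju$ uniformly on compact subsets of $D$ as $t\downarrow0$.
\end{itemize}
\end{thm}

The theorem follows from two estimates. By [G], for every $\eps>0$ there is a least $c_\eps\in[0,\infty)$ such that, for all $\zeta\ge0$,
\begin{equation}\label{ceps}
|g(\zeta)-a\zeta|\le\eps\zeta+c_\eps\quad(a<\infty),\qquad
\zeta\le\eps g(\zeta)+c_\eps\quad(a=\infty).
\end{equation}
Call a non-decreasing function on $[0,\infty)$ a \emph{modulus} if it tends to $0$ at $0$. Then
\[
\kappa(\delta)=\sqrt\delta+\inf_{\eps>0}(\eps+c_\eps\delta)
\]
is a modulus. Positive parts and minima of vectors are taken coordinatewise.

\begin{prop}\label{est}
Assume {\rm[G]}, let $u\in\cC$ and let $K\subset D$ be compact. There are a constant $C$ and a modulus $\rho$ such that, for all $z,z'\in K$,
\begin{align}
V_t(z;u)-V_t(z';u)&\le\rho\big(C|(z-z')^+|\big),&&0\le t\le1,\label{space}\\
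|V_t(z;u)-V_r(z;Ju)|&\le\rho\big(C\kappa(t-r)\big),&&0\le r<t\le1.\label{time}
\end{align}
Here $V_r(z;Ju)$ is defined by \eqref{V}. If $u$ is Lipschitz, then $\rho$ can be taken linear.
\end{prop}

Proposition \ref{est} and Theorem \ref{conti} are proved in Section \ref{pf1}. Next, write $Q_tu=V_t(\,\cdot\,;u)$.

\begin{thm}\label{semi}
Assume {\rm[G]}. Then $Q_t$ maps $\cC$ into $\cC$, and $Q_{t+r}=Q_tQ_r$ whenever $t,r\ge0$ and $t+r\le1$.
\end{thm}

We turn to the Hamilton--Jacobi--Bellman equation. Since $\Phi_0$ is arbitrary, we can work on $\hat D=\R\times[0,\infty)^2$, whose interior we denote by $\hat U$. Let $u$ be continuous, non-decreasing and of polynomial growth on $\hat D$, and write $V(t,z)=V_t(z;u)$. Put $\hat\sigma(s)=s\sigma(\log s)$ and $\hat b(s)=s\{b(\log s)+\sigma(\log s)^2/2\}$, both with value $0$ at $s=0$. The equation is
\begin{equation}\label{HJB}
\partial_tv-\sup_{c\ge0}\sL^cv=0\qquad\text{on }(0,1]\times\hat U,
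\end{equation}
where the supremum may be $+\infty$ and
\[
\sL^cv=\tfrac12\hat\sigma(s)^2\partial_s^2v+\hat b(s)\partial_sv+c(s\partial_wv-\partial_\varphi v)-g(c)s\partial_sv .
\]
As in \cite{KatoS}, viscosity solutions are understood to be continuous on $[0,1]\times\hat D$. Such a function $v$ is a subsolution if, for every $f\in C^{1,2}$, we have $\partial_tf\le\sup_c\sL^cf$ at each local maximum of $v-f$ in $(0,1]\times\hat U$. It is a supersolution if the reverse inequality holds at each local minimum, and a solution if it is both.

\begin{thm}\label{visc}
Assume {\rm[G]} with $a=\infty$. Assume also that, on $(0,1]\times\hat U$,
\begin{equation}\label{strict}
\liminf_{\eps\downarrow0}\frac{V(t,w,\varphi,s+\eps)-V(t,w,\varphi,s)}{\eps}>0 .
\end{equation}
Then $V$ is a viscosity solution of \eqref{HJB}.
\end{thm}

\begin{thm}\label{uniq}
In addition to the hypotheses of Theorem \ref{visc}, assume that $\hat\sigma$ and $\hat b$ are Lipschitz and that $\liminf_{c\to\infty}g(c)/c^2>0$. Then $V$ is the only viscosity solution $v$ of \eqref{HJB} with polynomial growth such that
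\begin{gather*}
v(0,z)=u(z),\qquad v(t,w,\varphi,0)=u(w,\varphi,0),\\
v(t,w,0,s)=\E[u(w,0,S^0_t)],
\end{gather*}
where $S^0$ is the price started at $s$ under $\zeta\equiv0$.
\end{thm}

Kato's condition $\liminf_{c\to\infty}h(c)/c>0$ implies our growth condition on $g$. Hence Theorems \ref{conti}--\ref{uniq} contain the four theorems of \cite[Section 3]{Kato}.

\section{Examples}\label{examples}

Let $u\in\cC$ be Lipschitz, let $K\subset D$ be compact and let $\alpha>0$.

For $g(\zeta)=\alpha\zeta^2$ we have $a=\infty$, $c_\eps=1/(4\alpha\eps)$ and $\kappa(\delta)=(1+\alpha^{-1/2})\sqrt\delta$. By Proposition \ref{est} and \eqref{tt} below, $V$ is Lipschitz in $z$ and $1/2$-H\"older in $t$ on $[0,1]\times K$. The exponent cannot be improved in general. Indeed, take $b=\sigma=0$, $u(z)=w$ and $\varphi,s>0$. For small $t$ the constant speed $(\alpha t)^{-1/2}$ is admissible, and it gives $V_t(z;u)-u(z)\ge(1-e^{-1})s\sqrt{t/\alpha}$.

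For the concave function $g(\zeta)=\alpha\sqrt\zeta$ we have $a=0$ and $\kappa(\delta)=(1+\alpha)\sqrt\delta$. The same regularity holds on $(0,1]\times K$. The limit at $t=0$ is the utility of the best sale without MI.

\section{Concluding Remarks}\label{concl}

Continuity in the horizon is a consequence of what the trader can do in a short final interval. For this reason the limit at $t=0$ depends on $g$ only through its asymptotic slope, and dynamic programming is not needed. We have not reproved the convergence of discrete-time models in \cite[Appendix A]{Kato}, which motivates the model but is not used here. Condition \eqref{strict} remains a hypothesis of Theorems \ref{visc} and \ref{uniq}, as it is in \cite{Kato}.

\section{Appendix: Proofs}\label{proofs}

\subsection{Preliminaries}\label{pre}

We extend strategies by zero to $[0,1]$, and write $N^*=\sup_{r\le1}|N_r|$ for a process $N$. Suppose that $N_r=\int_0^r\beta_v\,dv+\int_0^r\gamma_v\,dB_v$, with progressively measurable integrands bounded by $\Lambda$. Doob's inequality, applied to the stochastic integral and to its exponential martingales, gives the standard bounds
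\begin{equation}\label{mom}
\E[e^{kN^*}]\le C_{k,\Lambda}\quad(k>0),\qquad
\E\Big[\sup_{r\le v\le t}|N_v-N_r|^2\Big]\le C_\Lambda(t-r).
\end{equation}
They apply to $M_r=\int_0^rb(X_v)\,dv+\int_0^r\sigma(X_v)\,dB_v$, where we put $M=0$ if $s=0$. We have
\begin{equation}\label{price}
S_r=s\exp\Big(M_r-\int_0^rg(\zeta_v)\,dv\Big)\le\hat S:=se^{M^*}.
\end{equation}
Hence $Z_r$, and $T_\psi Z_r$ for $0\le\psi\le\varphi_r$, lie in the random box
\begin{equation}\label{box}
[w,w+2\Phi_0\hat S]\times[0,\Phi_0]\times[0,\hat S].
\end{equation}
The moments of $\hat S$ are bounded uniformly over all strategies and all $z$ in a compact set.

We also need an elementary selection. If $F$ is continuous on $D\times[0,1]$, then $\max_\theta F(z,\theta)$ is continuous in $z$. The \emph{smallest maximiser} $\theta(z)$ is a Borel function, since
\[
\{z:\theta(z)\le x\}=\Big\{z:\max_{\theta\le x}F(z,\theta)=\max_{\theta\le1}F(z,\theta)\Big\}
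\]
is closed for $x\in[0,1]$. In particular, $Ju(z)=\max_\theta u(T_{\theta\varphi}z)$ is continuous.

The first lemma is a one-sided version of a lemma in \cite{Kato}.

\begin{lem}\label{mod}
Let $u\in\cC$, $m=2m_u+1$ and $R>0$. There is a modulus $\rho$ such that
\[
\E[u(Y)]-\E[u(Y')]\le\rho\big(\E|(Y-Y')^+|\big)
\]
for all $D$-valued random variables $Y,Y'$ whose first coordinates are at least $-R$ and which satisfy $\E|Y|^m,\E|Y'|^m\le R$. If $u$ is Lipschitz, then $\rho$ can be taken linear.
\end{lem}

\begin{proof}
On $D_R=D\cap\{w\ge-R\}$ we have $u\ge u(-R,0,0)$, so both expectations are finite. For each $\eps>0$ there is an $L_\eps$ such that
\[
u(y)-u(y')\le\eps(1+|y|^m)+L_\eps|(y-y')^+|,\qquad y,y'\in D_R .
\]
Indeed, for large $|y|$ the first term suffices, by the growth condition. For the remaining $y$, use $u(y')\ge u(y\wedge y')$ and $y-y\wedge y'=(y-y')^+$. Both $y$ and $y\wedge y'$ then lie in a fixed compact set, on which $u$ is bounded and uniformly continuous.

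Now take expectations and put $\rho(x)=\inf_{\eps>0}\{\eps(1+R)+L_\eps x\}$. If $u$ is Lipschitz, use $u(y)-u(y\wedge y')\le L|(y-y')^+|$ directly.
\end{proof}

The second lemma is the classical linearisation of a difference of two solutions.

\begin{lem}\label{lin}
Let $X,X'$ be the log-prices for initial prices $s,s'>0$ and strategies $\zeta,\zeta'$. There is a process $N$ as in \eqref{mom}, with $\Lambda$ depending only on $b$ and $\sigma$, such that
\[
X'_r-X_r=e^{N_r}\Big\{\log\frac{s'}s+\int_0^re^{-N_v}\big(g(\zeta_v)-g(\zeta'_v)\big)\,dv\Big\}.
\]
\end{lem}

\begin{proof}
Put $\Delta=X'-X$. Write $b(X')-b(X)=\beta\Delta$ and $\sigma(X')-\sigma(X)=\gamma\Delta$, with $\beta=\gamma=0$ where $\Delta=0$. Then $\beta$ and $\gamma$ are bounded by the Lipschitz constants. For $N_r=\int_0^r(\beta_v-\gamma_v^2/2)\,dv+\int_0^r\gamma_v\,dB_v$, It\^o's formula gives $d(e^{-N}\Delta)=e^{-N}(g(\zeta)-g(\zeta'))\,dr$.
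\end{proof}

\subsection{Proofs of Proposition \ref{est} and Theorem \ref{conti}}\label{pf1}

Fix $u$ and $K$. By \eqref{box}, Lemma \ref{mod} applies with one modulus $\rho$ to all the variables $Z_r$ and $T_\psi Z_r$ arising from initial states in $K$. The constants $C$ below depend only on $K$, $\Phi_0$, $b$ and $\sigma$.

\begin{proof}[Proof of \eqref{space}]
Given $\zeta\in\cA_t(\varphi)$, let $\zeta'=\theta\zeta$, where $\theta=\min(1,\varphi'/\varphi)$, and $\theta=1$ if $\varphi=0$. Then $\zeta'\in\cA_t(\varphi')$ and $(1-\theta)\varphi=(\varphi-\varphi')^+$. Let $Z'$ be the state driven from $z'$ by $\zeta'$.

Suppose that $s,s'>0$, and put $q=\min(1,s'/s)$. Since $g(\zeta')\le g(\zeta)$, Lemma \ref{lin} and Bernoulli's inequality give
\[
S'_r/S_r\ge q^{\exp(N^*)}\ge1-e^{N^*}(1-q).
\]
Together with \eqref{price}, this yields
\[
S_r-S'_r\le e^{M^*+N^*}(s-s')^+ .
\]
If $ss'=0$, the same bound holds with $N=0$. Moreover, $\varphi_t-\varphi'_t\le(\varphi-\varphi')^+$ and
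\begin{align*}
W_t-W'_t&=w-w'+(1-\theta)\int_0^t\zeta_rS_r\,dr+\int_0^t\zeta'_r(S_r-S'_r)\,dr\\
&\le(w-w')^++\hat S(\varphi-\varphi')^++\Phi_0e^{M^*+N^*}(s-s')^+ .
\end{align*}
By \eqref{mom}, $\E|(Z_t-Z'_t)^+|\le C|(z-z')^+|$. Apply Lemma \ref{mod} and take the supremum over $\zeta$.
\end{proof}

\begin{proof}[Proof of \eqref{time}]
Put $\delta=t-r$. For $\zeta\in\cA_t(\varphi)$ and $v\in[r,t]$, let
\[
\eta_v=\int_r^v\zeta_x\,dx,\qquad G_v=\int_r^vg(\zeta_x)\,dx .
\]

\emph{Step 1: the final interval.} We show that
\begin{align}
\E|(Z_t-T_{\eta_t}Z_r)^+|&\le C\kappa(\delta)&&\text{in all cases},\label{one}\\
\E|Z_t-T_{\eta_t}Z_r|&\le C\kappa(\delta)&&\text{if $a<\infty$ or $\eta_t=0$ a.s.}\label{two}
\end{align}
By \eqref{price}, $|S_v-S_re^{-G_v}|\le s|e^{M_v}-e^{M_r}|\le\hat S\,|M_v-M_r|$. So \eqref{mom} and the Cauchy--Schwarz inequality give $\E|Z_t-\bar Z|\le C\sqrt\delta$, where
\[
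\bar Z=\Big(W_r+S_r\int_r^te^{-G_v}\zeta_v\,dv,\ \varphi_r-\eta_t,\ S_re^{-G_t}\Big).
\]
If $a<\infty$, then \eqref{ceps} gives $|e^{-G_v}-e^{-a\eta_v}|\le|G_v-a\eta_v|\le\eps\Phi_0+c_\eps\delta$. Since $\int_r^te^{-a\eta_v}\zeta_v\,dv=\int_0^{\eta_t}e^{-ax}dx$, we obtain
\[
|\bar Z-T_{\eta_t}Z_r|\le(1+\Phi_0)S_r(\eps\Phi_0+c_\eps\delta).
\]
If $a=\infty$, the last two coordinates of $\bar Z-Z_r$ are non-positive, and \eqref{ceps} gives
\[
|(\bar Z-Z_r)^+|\le S_r\int_r^te^{-G_v}\big(\eps g(\zeta_v)+c_\eps\big)\,dv\le S_r(\eps+c_\eps\delta).
\]
Finally, $\bar Z=Z_r$ if $\eta_t=0$. Taking expectations and the infimum over $\eps$ proves \eqref{one} and \eqref{two}.

\emph{Step 2: the upper bound.} Let $\zeta\in\cA_t(\varphi)$. Its restriction to $[0,r]$ is in $\cA_r(\varphi)$, and $u(T_{\eta_t}Z_r)\le Ju(Z_r)$ because $\eta_t\le\varphi_r$. By \eqref{one} and Lemma \ref{mod},
\[
\E[u(Z_t)]\le\E[Ju(Z_r)]+\rho(C\kappa(\delta))\le V_r(z;Ju)+\rho(C\kappa(\delta)).
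\]

\emph{Step 3: the lower bound.} Let $\zeta\in\cA_r(\varphi)$, and let $\psi\in[0,\varphi_r]$ be the smallest maximiser of $u(T_\psi Z_r)$. It is $\cF_r$-measurable, and it equals $0$ if $a=\infty$. Extend $\zeta$ by the constant speed $\psi/\delta\le\Phi_0/\delta$ on $(r,t]$. The extension is in $\cA_t(\varphi)$ and has $\eta_t=\psi$. By \eqref{two} and Lemma \ref{mod},
\[
\E[Ju(Z_r)]=\E[u(T_\psi Z_r)]\le\E[u(Z_t)]+\rho(C\kappa(\delta))\le V_t(z;u)+\rho(C\kappa(\delta)).
\]
Taking suprema over $\zeta$ in Steps 2 and 3 proves \eqref{time}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conti}]
For $0<t<t'\le1$, put $r=\max(0,2t-t')$. Then $r<t$ and $t'-r\le2(t'-t)$. We apply \eqref{time} to $t$ and to $t'$ with this same $r$, and get
\begin{equation}\label{tt}
|V_{t'}(z;u)-V_t(z;u)|\le2\rho\big(C\kappa(2(t'-t))\big),\qquad z\in K .
\end{equation}
Together with \eqref{space}, this shows that $V$ is uniformly continuous on $(0,1]\times K$.

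Since $V_0(\,\cdot\,;Ju)=Ju$, the case $r=0$ of \eqref{time} shows that $V_t(\,\cdot\,;u)\to Ju$ uniformly on $K$ as $t\downarrow0$. This proves (ii). If $a=\infty$, the limit is the continuous function $u=V_0(\,\cdot\,;u)$, and (i) follows.
\end{proof}

\subsection{Proof of Theorem \ref{semi}}

By \eqref{space}, $Q_tu$ is continuous and non-decreasing, and by \eqref{box} it satisfies the growth condition. So $Q_t\cC\subset\cC$.

\begin{lem}\label{stab}
Let $z_n\to z$ in $D$. Let $\zeta^n$ and $\zeta$ be uniformly bounded strategies on $[0,t]$, admissible for $z_n$ and $z$ respectively, with $\E\int_0^t|\zeta^n_r-\zeta_r|\,dr\to0$. Then the corresponding states satisfy $\E[f(Z^n_t)]\to\E[f(Z_t)]$ for every $f\in\cC$.
\end{lem}

\begin{proof}
Since $g$ is continuous, $\E\int_0^t|g(\zeta^n_r)-g(\zeta_r)|\,dr\to0$. Hence $(S^n-S)^*\to0$ in probability, by \eqref{mom} together with Lemma \ref{lin} if $s>0$ and with \eqref{price} if $s=0$. Therefore $Z^n_t\to Z_t$ in probability. By \eqref{box}, the sequence $f(Z^n_t)$ is bounded in $L^2$, and the assertion follows.
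\end{proof}

\emph{Step 1: one interval.} For $f\in\cC$, $\delta>0$ and $\theta\in[0,1]$, let $F(z,\theta)$ be the value of $\E[f(Z_\delta)]$ under the constant speed $\theta\varphi/\delta$. By Lemma \ref{stab}, $F$ is continuous. Put
\[
I_\delta f(z)=\max_\theta F(z,\theta)\le Q_\delta f(z).
\]
The proof of \eqref{space} only multiplies strategies by constants, so it also applies to $I_\delta$. Thus $I_\delta\cC\subset\cC$.

Suppose that an admissible strategy equals an $\cF_r$-measurable variable $\xi$ on $(r,r+\delta]$. On this interval $(X,g(\xi))$ solves a time-homogeneous Lipschitz SDE driven by the increments of $B$, which are independent of $\cF_r$. The Markov property gives, with $0/0=0$,
\begin{equation}\label{markov}
\E[f(Z_{r+\delta})\mid\cF_r]=F(Z_r,\xi\delta/\varphi_r)\le I_\delta f(Z_r).
\end{equation}
Equality holds if $\xi\delta/\varphi_r$ is the smallest maximiser of $F(Z_r,\cdot)$.

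\emph{Step 2: step strategies.} Let $\pi=\{0=t_0<\dots<t_k=t\}$ be a partition with mesh $|\pi|$, and put $I_\pi=I_{t_1-t_0}\cdots I_{t_k-t_{k-1}}$. A \emph{step strategy} on $\pi$ is an admissible strategy that equals an $\cF_{t_j}$-measurable variable on each $(t_j,t_{j+1}]$. Iterating \eqref{markov} shows that $I_\pi f(z)$ is the maximum of $\E[f(Z_t)]$ over these strategies. In particular, $I_\pi f\le Q_tf$, and $I_\pi f$ increases when $\pi$ is refined.

Given $\zeta\in\cA_t(\varphi)$, extend it by zero to negative times and put
\[
\zeta^\pi_r=\frac1{t_{j+1}-t_j}\int_{t_j}^{t_{j+1}}\zeta_{v-|\pi|}\,dv,\qquad r\in(t_j,t_{j+1}].
\]
This is a step strategy on $\pi$, with the same bound as $\zeta$. The map $\zeta\mapsto\zeta^\pi$ is a contraction of $L^1[0,t]$, and on continuous functions it tends to the identity as $|\pi|\to0$. Hence $\zeta^\pi\to\zeta$ in $L^1[0,t]$ for each $\omega$. By bounded convergence and Lemma \ref{stab},
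\begin{equation}\label{dense}
I_\pi f(z)\longrightarrow Q_tf(z)\qquad\text{as }|\pi|\to0 .
\end{equation}

\emph{Step 3: concatenation.} We may assume that $t,r>0$. Let $\pi_n$ and $\pi'_n$ divide $[0,t]$ and $[0,r]$ into $2^n$ equal parts. Then $I_{\pi_n}I_{\pi'_k}u$ is non-decreasing in both $n$ and $k$. Applying \eqref{dense} on $[0,t+r]$, $[0,r]$ and $[0,t]$ in turn, we get
\[
Q_{t+r}u=\lim_nI_{\pi_n}I_{\pi'_n}u=\sup_n\sup_kI_{\pi_n}I_{\pi'_k}u=\sup_nI_{\pi_n}Q_ru=Q_tQ_ru .
\]
The third equality uses monotone convergence and the fact that $I_{\pi_n}$ is a supremum of expectations. \qed

\subsection{Proof of Theorem \ref{visc}}

For a vector $p$ and a symmetric matrix $A$, put
\[
\ell^c(z,p,A)=\tfrac12\hat\sigma(s)^2A_{ss}+\hat b(s)p_s+c(sp_w-p_\varphi)-g(c)sp_s,
\]
and let $H=\sup_{c\ge0}\ell^c$. Since $a=\infty$, near any point with $sp_s>0$ the supremum can be restricted to a fixed bounded interval. So $H$ is finite and continuous on $\{sp_s>0\}$.

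Fix $(t,z)\in(0,1]\times\hat U$. Under a step strategy, the process $Y_r=V(t-r,Z_r)$ is continuous by Theorem \ref{conti}(i), and $\sup_{r\le t}|Y_r|$ is integrable by \eqref{box}. For $r<r'$ in one interval of the partition, \eqref{markov} and Theorem \ref{semi} give
\[
\E[Y_{r'}\mid\cF_r]\le Q_{r'-r}Q_{t-r'}u(Z_r)=Y_r .
\]
Thus $Y$ is a supermartingale.

For small $\delta>0$, let $O=[t-\delta,t]\times\{z':|z'-z|\le\delta\}\subset(0,1]\times\hat U$ and $\tau=\delta\wedge\inf\{r:|Z_r-z|\ge\delta\}>0$. Optional stopping and It\^o's formula give, for $f\in C^{1,2}$,
\begin{gather}
\E[u(Z_t)]\le\E[V(t-\tau,Z_\tau)]\le V(t,z),\label{os}\\
\E[f(t-\tau,Z_\tau)]=f(t,z)+\E\int_0^\tau(\sL^{\zeta_r}f-\partial_tf)(t-r,Z_r)\,dr .\label{ito}
\end{gather}

\emph{Supersolution.} Let $V-f$ have a local minimum $0$ at $(t,z)$, and suppose that $\sL^cf>\partial_tf$ there for some $c$. Choose $\delta$ so that $c\delta\le\varphi$, and so that this inequality and $V\ge f$ hold on $O$. For $\zeta=c1_{[0,\delta]}$, \eqref{ito} gives $\E[V(t-\tau,Z_\tau)]>V(t,z)$. This contradicts \eqref{os}.

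\emph{Subsolution.} Let $V-f$ have a local maximum $0$ at $(t,z)$. We may assume that it is strict, by adding $|t'-t|^2+|z'-z|^4$ to $f(t',z')$. By \eqref{strict}, $\partial_sf(t,z)>0$.

Suppose that $\partial_tf>\sup_c\sL^cf$ at $(t,z)$. By the continuity of $H$, this inequality holds on $O$ for small $\delta$. The point $(t-\tau,Z_\tau)$ lies in a fixed compact subset of $O\setminus\{(t,z)\}$. For small $\delta$ we have $V\le f-\gamma$ on that set, for some $\gamma>0$. Now \eqref{os} and \eqref{ito} give $\E[u(Z_t)]\le V(t,z)-\gamma$ for every step strategy. This contradicts \eqref{dense}. \qed

\subsection{Proof of Theorem \ref{uniq}}

The function $V$ has polynomial growth, since $|Z_t|\le|w|+\varphi+(1+\varphi)\hat S$. It has the stated boundary values, because selling is impossible when $\varphi=0$ and earns nothing when $s=0$. It therefore suffices to show that $v_1\le v_2$ whenever $v_1$ is a subsolution and $v_2$ is a supersolution, both with polynomial growth and with these boundary values.

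By hypothesis $c^2\le C(1+g(c))$ for all $c\ge0$. Young's inequality then gives, with a new constant,
\begin{equation}\label{young}
cxy-g(c)x^2\le C(x^2+y^2),\qquad c\ge0,\ x,y\in\R .
\end{equation}
Let $q(z)=(1+|z|^2)^k$, with $k$ so large that $|v_1|+|v_2|=o(q)$ as $|z|\to\infty$, uniformly in $t$. Using \eqref{young} with $(x,y)=(s,w)$, together with $\varphi\ge0$ and $|\hat\sigma(s)|+|\hat b(s)|\le Cs$, we find a $\lambda>0$ such that $\sL^cq\le\lambda q$ for all $c$. For $\eps>0$, put $\chi(t,z)=\eps\{e^{\lambda t}q(z)+(1-t)^{-1}\}$. On $(0,1)\times\hat U$ we have
\begin{equation}\label{chi}
\partial_t\chi-\sL^c\chi\ge\eps\quad(c\ge0),\qquad\partial_s\chi>0 .
\end{equation}

Suppose that $v_1-\chi-v_2$ is positive somewhere. For suitable $T<1$ and $R$, it is negative on the boundary of $K=[0,T]\times(\hat D\cap\{|z|\le R\})$ and outside $K$. Write $y=(t,z)$, and let $(y_n,y'_n)$ maximise
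\[
(v_1-\chi)(y)-v_2(y')-\tfrac n2|y-y'|^2
\]
over $K\times K$. We use two standard facts from \cite[Lemma 3.1 and Theorem 3.2]{CIL}.
\begin{itemize}
\item We have $n|y_n-y'_n|^2\to0$, and every limit point of $(y_n)$ maximises $v_1-\chi-v_2$ on $K$. So $y_n$ and $y'_n$ are interior points for large $n$.
\item For such $n$, put $p=n(y_n-y'_n)$. There are symmetric $4\times4$ matrices $A,A'$ such that $(p,A)$ is in the closed second-order superjet of $v_1-\chi$ at $y_n$, $(p,A')$ is in the closed subjet of $v_2$ at $y'_n$, and
\[
\langle A\xi,\xi\rangle-\langle A'\xi',\xi'\rangle\le3n|\xi-\xi'|^2,\qquad\xi,\xi'\in\R^4 .
\]
\end{itemize}

Write $y_n=(t,w,\varphi,s)=(t,z)$, and similarly for $y'_n$. Each $\ell^c$ is continuous, so the supersolution property gives $p_t\ge\ell^c(z',p,A')$ for all $c$. Letting $c\to\infty$ shows that $p_s\ge0$. Hence $p_s+\partial_s\chi(y_n)>0$, and $H$ is continuous at $(z,p+D\chi,A+D^2\chi)$. The subsolution inequality for $v_1$ therefore passes to the closed superjet. With \eqref{chi}, it gives $p_t+\eps\le H(z,p,A)$. Consequently,
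\begin{align*}
\eps&\le\sup_{c\ge0}\{\ell^c(z,p,A)-\ell^c(z',p,A')\}\\
&\le\tfrac{3n}2(\hat\sigma(s)-\hat\sigma(s'))^2+n(\hat b(s)-\hat b(s'))(s-s')\\
&\qquad+n\sup_{c\ge0}\{c(s-s')(w-w')-g(c)(s-s')^2\}\\
&\le Cn|y_n-y'_n|^2\longrightarrow0,
\end{align*}
by the Lipschitz conditions and \eqref{young}. This is a contradiction, so $v_1-\chi\le v_2$. Letting $\eps\downarrow0$ gives $v_1\le v_2$ for $t<1$, and by continuity also for $t=1$. \qed

\end{document}
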